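# A Short Proof of the Hu–Storey Theorem on Optimally Conditioned Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Storey found all the symmetric positive definite updates that satisfy the quasi-Newton condition and have least spectral condition number relative to the current positive definite matrix, assuming positive curvature along the step. This paper gives a short, self-contained proof of their theorem. A single comparison of two Rayleigh quotients gives the lower bound and its cases of equality, and the two test vectors are also eigenvectors of the optimal Broyden updates in scaled variables. No eigenvalue interlacing, induction or differentiation is needed.

**Keywords.** Quasi-Newton updates, optimal conditioning, Broyden family, Rayleigh quotient, Wielandt inequality.

**AMS (MOS) subject classifications:** 65K10, 15A12, 15A42.

## 1. Introduction

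Suppose that a smooth function $f$ is to be minimized over $\mathbb R^n$ by a quasi-Newton method (see, e.g., Fletcher, 1987). Such a method maintains a symmetric positive definite estimate $H$ of the inverse Hessian. After a step $\delta$ that changes the gradient by $\gamma$, the estimate is replaced by a matrix $H^+$ obeying the quasi-Newton condition

$$H^+\gamma=\delta .$$

We assume throughout that $\delta^T\gamma>0$. For $\gamma\ne0$ this is necessary if $H^+$ is to be positive definite.

Most familiar choices of $H^+$ belong to the self-scaling Broyden family

$$H_B^+(\phi,\xi)=\xi\left(H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\phi\,\gamma^TH\gamma\,vv^T\right)+\frac{\delta\delta^T}{\delta^T\gamma},\qquad v=\frac{\delta}{\delta^T\gamma}-\frac{H\gamma}{\gamma^TH\gamma}. \tag{1.1}$$

Put

$$b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\qquad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma},\qquad \sigma=\sqrt{1-\frac1{bh}} .$$

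By the Cauchy–Schwarz inequality $bh\ge1$, with equality exactly when $\delta$ is parallel to $H\gamma$. Hence $0\le\sigma<1$. Define

$$\xi_\pm=h(1\pm\sigma),\qquad K^*=bh(1+\sigma)^2=\frac{1+\sigma}{1-\sigma},\qquad \phi^*(\xi)=\frac{h/\xi-1}{bh-1}, \tag{1.2}$$

where the last definition requires $bh>1$. The parameter $\phi$ enters (1.1) only through $\xi\phi$, and $\xi\phi^*(\xi)=(h-\xi)/(bh-1)$. We use this expression to define $H_B^+(\phi^*(\xi),\xi)$ at $\xi=0$ as well.

Let $K$ denote the ratio of the greatest to the least eigenvalue of a symmetric positive definite matrix. The choice of parameters in (1.1) by conditioning criteria was studied by Oren and Luenberger (1974), Davidon (1975) and Oren and Spedicato (1976), among others. Hu and Storey (1991) removed the restriction to (1.1). For a non-singular $Z$ with $ZZ^T=H$, they considered

$$\min_{H^+}K(Z^{-1}H^+Z^{-T})\quad\text{subject to}\quad H^+\gamma=\delta,\quad H^+=H^{+T},\quad H^+>0. \tag{1.3}$$

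They showed that the minimum is $K^*$ and described every minimizer.

Their proof, the only one of the complete description known to us, starts from an orthogonal reduction adapted from Ip (1987). Interlacing, a secular equation and an induction over bordered matrices then determine when a matrix has the same condition number as its leading $2\times2$ block. That block is optimized by differentiation, and the result is identified with (1.1) by matching coefficients. In closely related work, Wolkowicz (1994) showed that two sized symmetric rank one updates and two Oren–Luenberger updates are optimally conditioned and share their extreme scaled eigenvalues and eigenvectors. (Our account of that paper rests on its abstract.)

In this paper the whole theorem is obtained from one pair of unit vectors $u,w$, which depend only on the data. For every feasible $A=Z^{-1}H^+Z^{-T}$, the quadratic form of $A^{-1}$ takes the same value at $u+w$ as at $u-w$. This gives $K(A)\ge K^*$, and forces $u\pm w$ to be extreme eigenvectors when equality holds. On the plane of $u$ and $w$, the optimal Broyden update is simply $h(uu^T+ww^T)$, which has these same eigenvectors. The only background needed is the spectral theorem for symmetric matrices.

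## 2. A Preliminary Result

We begin with a bound on the condition number in terms of two conjugate directions.

**Lemma 2.1**

Let $A$ be symmetric positive definite, with least eigenvalue $\lambda_-$ and greatest eigenvalue $\lambda_+$. Let $u,w$ be unit vectors with $w^TA^{-1}u=0$ and $u^Tw=\sigma\in(0,1)$. Then

$$K(A)\ge\frac{1+\sigma}{1-\sigma},$$

and equality implies $A(u\pm w)=\lambda_\pm(u\pm w)$.

**Proof**

Since $\|u\pm w\|^2=2(1\pm\sigma)$ and $w^TA^{-1}u=0$,

$$\frac{2(1+\sigma)}{\lambda_+}\le(u+w)^TA^{-1}(u+w)=(u-w)^TA^{-1}(u-w)\le\frac{2(1-\sigma)}{\lambda_-}. \tag{2.1}$$

The two ends give the bound. If the bound is attained, both inequalities in (2.1) are equalities. A Rayleigh quotient equals an extreme eigenvalue only at a corresponding eigenvector, so $A^{-1}(u\pm w)=\lambda_\pm^{-1}(u\pm w)$. $\square$

**Note 2.1** Lemma 2.1 is not new. It is a form of the inequality of Wielandt (1953), a close relative of the Kantorovich inequality, and passing to $u\pm w$ is the standard polarization device. Bauer and Householder (1960) extended the inequality to arbitrary angles. The cases of equality were treated by Kolotilina (2003) and by Lin and Sinnamon (2012, Theorem 2.4 and Corollary 2.7), and the latter express them, as here, through the sum and difference of two unit vectors. Their general proof uses a simultaneous diagonalization and a monotonicity calculation. For conjugate vectors the line (2.1) is enough, so none of these results is assumed.

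## 3. The Optimally Conditioned Updates

Set

$$A=Z^{-1}H^+Z^{-T},\qquad y=Z^T\gamma,\qquad s=Z^{-1}\delta ,$$

so that $b=y^Ty/s^Ty$ and $h=s^Ts/s^Ty$. Call $A$ *feasible* if it is symmetric positive definite and $Ay=s$. Problem (1.3) asks for the feasible matrices of least condition number.

Suppose that $bh>1$, as the definition of $\phi^*$ requires. (The case $bh=1$ is settled in Note 3.1.) Then $S=\operatorname{span}\{y,s\}$ is a plane. Let $u=s/\|s\|$, and let $w$ be the unit vector in $S$ with $w^Ty=0$ and $w^Ts>0$. Expanding $u$ in the orthonormal basis $y/\|y\|,\,w$ of $S$ gives $1=1/(bh)+(u^Tw)^2$. Therefore

$$u^Tw=\sigma,\qquad s=\frac{s^Ty}{y^Ty}\,y+\sigma\|s\|\,w . \tag{3.1}$$

Since $0<\sigma<1$, the vectors $u+w$ and $u-w$ form a basis of $S$.

Hu and Storey state their result in terms of orthogonal matrices $\Omega=(q_1,\dots,q_n)$ for which

$$\Omega^T(y,s)=\begin{pmatrix}\alpha&0&0&\cdots&0\\ \beta&\rho&0&\cdots&0\end{pmatrix}^T \tag{3.2}$$

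with some scalars $\alpha,\beta,\rho$. For any such $\Omega$, the columns $q_3,\dots,q_n$ are an orthonormal basis of $S^\perp$. Every orthonormal basis of $S^\perp$ occurs in this way, since we may take $q_1=y/\|y\|$ and $q_2=w$. When $n=2$, sums over $i\ge3$ are empty.

**Theorem 3.1** (Hu and Storey, 1991)

Let $H=ZZ^T$ with $Z$ non-singular, let $\delta^T\gamma>0$ and $bh>1$, and fix any real $\xi$. The minimum in (1.3) equals $K^*$. A matrix $H^+$ attains it if and only if

$$H^+=H_B^+(\phi^*(\xi),\xi)+\sum_{i=3}^n(\xi_i-\xi)\,\bar z_i\bar z_i^T \tag{3.3}$$

for some $\xi_3,\dots,\xi_n\in[\xi_-,\xi_+]$ and some orthogonal $\Omega$ satisfying (3.2), where $\bar z_i=Zq_i$.

**Proof**

We first write (3.3) in the new variables. We have

$$\frac{ss^T}{s^Ty}=h\,uu^T,\qquad I-\frac{yy^T}{y^Ty}=ww^T+\sum_{i=3}^nq_iq_i^T,$$

and, by (3.1),

$$\|y\|\,Z^{-1}v=\frac{\sigma\|y\|\|s\|}{s^Ty}\,w=\sqrt{bh-1}\;w .$$

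Substitution in (1.1) gives

$$Z^{-1}H_B^+(\phi,\xi)Z^{-T}=h\,uu^T+\big[\xi+\xi\phi\,(bh-1)\big]ww^T+\xi\sum_{i=3}^nq_iq_i^T .$$

The bracket equals $h$ when $\phi=\phi^*(\xi)$. Hence (3.3) is equivalent to

$$A=h\,(uu^T+ww^T)+\sum_{i=3}^n\xi_i\,q_iq_i^T . \tag{3.4}$$

Let $A$ have the form (3.4), with all $\xi_i\in[\xi_-,\xi_+]$. It is symmetric, and $Ay=h\,uu^Ty=s$ because $y$ is orthogonal to $w,q_3,\dots,q_n$. From $u^Tw=\sigma$ we obtain

$$A(u\pm w)=\xi_\pm(u\pm w),\qquad Aq_i=\xi_iq_i\quad(3\le i\le n). \tag{3.5}$$

These $n$ eigenvectors form a basis, so $A$ is positive definite. Thus $A$ is feasible and $K(A)=\xi_+/\xi_-=K^*$.

Now let $A$ be any feasible matrix. Then $A^{-1}u=y/\|s\|$ is orthogonal to $w$, so Lemma 2.1 gives $K(A)\ge K^*$. The minimum is therefore $K^*$.

Finally, suppose that $A$ is feasible and $K(A)=K^*$. By the lemma, $A(u\pm w)=\lambda_\pm(u\pm w)$, where $\lambda_\pm$ are the extreme eigenvalues of $A$. Multiplying on the left by $y^T$, and using $y^TA=s^T$ and $y^Tw=0$, we find

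$$\|s\|(1\pm\sigma)=\lambda_\pm\frac{s^Ty}{\|s\|},$$

that is, $\lambda_\pm=\xi_\pm$. The symmetric matrix $A$ leaves $S$ invariant, so $S^\perp$ has an orthonormal basis $q_3,\dots,q_n$ of eigenvectors of $A$. Their eigenvalues $\xi_i$ lie in $[\lambda_-,\lambda_+]=[\xi_-,\xi_+]$. Hence $A$ satisfies (3.5). It agrees with the matrix in (3.4) on a basis, and so equals it. $\square$

**Note 3.1** If $bh=1$, which includes the case $n=1$, then $s=hy$, $K^*=1$ and $\xi_\pm=h$. Only multiples of $I$ have $K(A)=1$, and the only feasible multiple is $hI$. Thus (1.3) has the unique solution $H^+=hH$. Although $\phi^*$ is now undefined, $v=0$ makes the value of $\phi$ immaterial, and (3.3) gives this solution with $\xi=\xi_i=h$.

**Note 3.2** Formula (3.4) shows that the right-hand side of (3.3) does not depend on $\xi$. Taking $\xi_3=\dots=\xi_n=\xi\in[\xi_-,\xi_+]$ recovers the known optimally conditioned members $H_B^+(\phi^*(\xi),\xi)$ of the Broyden family. Their optimality was not used in the proof.

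## 4. Factorization of the Optimal Updates

Under the assumptions of Theorem 3.1, the proof also gives the form of the updates used in computation. Condition (3.2) forces $q_2=\pm w$. Writing $\bar z_2=Zq_2$ and returning to the original variables in (3.4), we get

$$H^+=\frac{\delta\delta^T}{\delta^T\gamma}+h\,\bar z_2\bar z_2^T+\sum_{i=3}^n\xi_i\,\bar z_i\bar z_i^T .$$

The solutions of (1.3) are therefore exactly the matrices $H^+=Z^+Z^{+T}$ with

$$Z^+=\left(\frac{\delta}{\sqrt{\delta^T\gamma}},\ \sqrt h\,\bar z_2,\ \sqrt{\xi_3}\,\bar z_3,\ \dots,\ \sqrt{\xi_n}\,\bar z_n\right),\qquad \xi_-\le\xi_i\le\xi_+ . \tag{4.1}$$

This is formula (5.10) of Hu and Storey (1991), where an implementation by Givens rotations and numerical results can be found.
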